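# THE STRUCTURE OF LIMIT-CONSISTENT INFERENCE METHODS

Claude

*Autonomous unpublished manuscript*

Suppose that each predicate of a language is forecast from its own record, always by the same method, and that the forecasts must respect the logical relations among the predicates. What can such a method learn?

In [9], Koppel calls a method of predicting binary strings consistent if it commutes with the Boolean operations. His Repetition Theorem says that such a method can only copy an earlier observation, chosen without regard to the data. He derives a form of the straight rule, shows that each finite world has a consistent optimal method, and connects unpredictability with randomness. He leaves open which method should be chosen. The attempt to obtain the straight rule from an invariance requirement goes back to Salmon (see [5]).

The tradition of Blum and Blum [1] judges a method by its behaviour in the long run, and in this article we judge consistency in the same way. Our forecasts are probabilities. A method is *limit-consistent* if its average violation of additivity during the first $n$ moments tends to zero, uniformly over all worlds of length $n$.

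One might expect this relaxation to change nothing. Approximate homomorphisms of finite Boolean algebras are close to exact ones when errors are counted by a measure (Farah [4]), and nearly additive real set functions are close to additive ones (Kalton and Roberts [7]). For maps into infinite-dimensional spaces, however, such stability can fail (Kalton and Peck [6], Kochanek [8]). It fails here too, and we determine what takes its place.

The main result is a decomposition valid on all strings. Every limit-consistent method is asymptotically a mixture of a copying rule and a limit-consistent method which is *sober*, meaning that its forecasts for a fair coin tend to $1/2$. The sober part has, up to a vanishing error, only $2^{o(n)}$ possible sequences of $n$ forecasts. Conversely, every class of strings with $2^{o(n)}$ initial segments of length $n$ is learned by some sober limit-consistent method.

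We then turn to stationary random worlds with finitely many elementary predicates, where errors are averaged over time and over chance. The best forecast open to a sober limit-consistent method is exactly the conditional probability given the infinitely remote past. Consequently the worlds which these methods cannot predict are exactly those with a trivial remote past, and on such worlds they all reduce to the straight rule.

Finally we determine when consistency costs nothing. A predicate of a stationary world has an optimal limit-consistent method if and only if its true conditional probability is a fixed convex combination of its earlier values and its probability given the remote past. No single limit-consistent method is optimal wherever some such method is.

## II. *Methods and Limit-Consistency*

A *string* is an infinite binary sequence $S=(S_1,S_2,\dots)$, the record of a predicate. Two strings are *disjoint* if they never have a 1 at the same moment. Operations on sequences are termwise, a number also denotes a constant sequence, and $x^{\pm}=\max(\pm x,0)$. We write
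$$|x|_n=\frac1n\sum_{t\le n}|x_t|,\qquad \|x\|_n^2=\frac1n\sum_{t\le n}x_t^2 .$$

**Definition.** A *method* $F$ assigns to each string $S$ forecasts $F_t(S)\in[0,1]$, where $F_t(S)$ depends only on $S_1,\dots,S_{t-1}$. Its *loss* is $\|S-F(S)\|_n^2$.

**Definition.** Let $\delta_n$ be the largest of the numbers $|F(1)-1|_n$ and
$$|F(S)+F(T)-F(S+T)|_n\qquad(S,T\text{ disjoint}).$$
The method $F$ is *limit-consistent* if $\delta_n\to0$.

Observe that $|F(0)|_n\le\delta_n$ and $|F(S)+F(1-S)-1|_n\le2\delta_n$.

**Definition.** A *repetition rule* is a method $(WS)_t=\sum_{s<t}w_{ts}S_s$ with fixed weights $w_{ts}\ge0$ satisfying $\sum_s w_{ts}=1$ for $t\ge2$. The *straight rule* $M$ is the one with equal weights.

The repetition rules are the averages of Koppel's consistent methods. Apart from the first moment, they are the only methods which are exactly additive and satisfy $F(1)=1$. We also apply them, as matrices, to real sequences.

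**Definition.** Let $R$ be a string of independent fair bits. A method $G$ is *sober* if $E|G(R)-\frac12|_n\to0$. It is *thin* if there are sets $\mathcal N_n\subset\mathbb R^n$ of size $2^{o(n)}$ such that
$$\max_S\min_{g\in\mathcal N_n}|G(S)-g|_n\to0 .$$

## III. *Repetition in the Limit*

**Limit Repetition Theorem.** *A method $F$ is limit-consistent if and only if there are a repetition rule $V$, a sober limit-consistent method $G$ and numbers $\lambda_t\in[0,1]$ such that*
$$\max_S\big|F(S)-\lambda\,VS-(1-\lambda)\,G(S)\big|_n\to0 .$$
*Every sober limit-consistent method is thin.*

We need three lemmas. Fix a limit-consistent $F$. For a sequence $p$ with values in $[0,1]$, let $F(p)=EF(S)$, where the bits of $S$ are independent with means $p_t$. For $y$ with values in $[-1,1]$, let
$$\Phi(y)=F(y^+)-F(y^-).$$
Thus $\Phi$ is odd, $|\Phi_t|\le1$, and $|\Phi(p)-F(p)|_n\le\delta_n$ for $p\ge0$.

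**Extension Lemma.** *For sequences with values in $[-1,1]$ the following hold.*

a) *$|\Phi(y)+\Phi(z)-\Phi(y+z)|_n\le4\delta_n$, provided $y+z$ also has values in $[-1,1]$.*

b) *$\big|\Phi(\frac1K\sum_{i\le K}y^i)-\frac1K\sum_{i\le K}\Phi(y^i)\big|_n\le8K\delta_n$.*

c) *If $y$ is random and $E|y_t|\le\rho$ for all $t$, then $E|\Phi(y)|_n\le4\rho+6\delta_n$.*

d) *$|F(c)-c|_n\to0$ for each constant $c\in[0,1]$.*

*Proof.* If $p,q\ge0$ and $p+q\le1$, the random strings defining $F(p)$ and $F(q)$ can be taken disjoint, independently at each moment. Hence
$$|F(p)+F(q)-F(p+q)|_n\le\delta_n. \tag{1}$$
The sequences $y^++z^++(y+z)^-$ and $y^-+z^-+(y+z)^+$ both equal $\max(|y|,|z|,|y+z|)$. Applying (1) twice to each gives (a).

By (a), $\Phi(\sum_i y^i/K)$ is within $4K\delta_n$ of $\sum_i\Phi(y^i/K)$, and each $K\Phi(y^i/K)$ is within $4K\delta_n$ of $\Phi(y^i)$. This gives (b).

For (c) it suffices to show that $E|F(S)|_n\le2\rho+3\delta_n$ for every random string with $ES_t\le\rho$. We may assume $0<\rho<1/2$. The argument is a version, on a tree, of the recombination of sets in [7].

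Let $d=\lceil1/\rho\rceil$. Place independent copies $S^e$ of $S$ on the edges of the infinite $d$-regular tree, and call $e$ open at moment $t$ if $S^e_t=1$. Since $(d-1)\rho<1$, all open clusters are almost surely finite. Choose a root uniformly in each cluster, independently for each cluster and moment. Give each open edge to its endpoint farther from the root, and let $S^{e,v}$ record the moments at which $e$ is given to $v$.

By symmetry all the strings $S^{e,v}$ have the same distribution. Put $m=E|F(S^{e,v})|_n$. The $d$ strings at a vertex are disjoint, so $dm\le1+(d-1)\delta_n$ and $m\le\rho+\delta_n$. Each $S^e$ is the disjoint union of two such strings, so $E|F(S)|_n\le2m+\delta_n$, as required.

Part (d) follows for rational $c$ from (b), by averaging copies of 0 and 1. It then follows for all $c$ from (a) and (c). QED

Call a random sequence $X$ with values in $[-1,1]$ an *innovation* if $E[X_t\mid X_1,\dots,X_{t-1}]=0$ for all $t$. Its terms are uncorrelated.

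**Innovation Lemma.** *There is a repetition rule $W$ such that*
$$\beta_n=\sup_X E|\Phi(X)-WX|_n\to0,$$
*the supremum being over all innovations. If $F$ is sober, then also $\sup_XE|\Phi(X)|_n\to0$.*

*Proof.* We first treat a sequence $\varepsilon$ of independent fair signs. Expand $\Phi_t(\varepsilon)$ as a multilinear polynomial in $\varepsilon_1,\dots,\varepsilon_{t-1}$, and let $(A\varepsilon)_t=\sum_{s<t}\alpha_{ts}\varepsilon_s$ be its part of degree one. By Bessel's inequality,
$$\sum_s\alpha_{ts}^2\le E\Phi_t(\varepsilon)^2\le1. \tag{2}$$

Let $\varepsilon'$ be an independent copy of $\varepsilon$. Form $\zeta,\zeta'$ by exchanging $\varepsilon_t$ and $\varepsilon'_t$ with probability $1/2$, independently for each $t$. Since $\zeta+\zeta'=\varepsilon+\varepsilon'$, part (b) shows that
$$e=\Phi(\zeta)+\Phi(\zeta')-\Phi(\varepsilon)-\Phi(\varepsilon')$$
satisfies $|e|_n\le64\delta_n$, and hence $\|e\|_n^2\le256\delta_n$.

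Because $\Phi$ is odd, $E\Phi(\varepsilon')=0$. So $E[e\mid\varepsilon]$ is obtained from $\Phi(\varepsilon)$ by multiplying each monomial of degree $d$ by $2^{1-d}-1$. This factor has absolute value at least $1/2$ unless $d=1$. By Parseval's identity $E\|\Phi(\varepsilon)-A\varepsilon\|_n^2\le1024\delta_n$, so
$$E|\Phi(\varepsilon)-A\varepsilon|_n\le32\sqrt{\delta_n}. \tag{3}$$

Next we show that any innovation $X$ is nearly an average of fair sign sequences. Fix $K\ge2$, and let the $\theta_t$ be uniform on $[0,1]$, independent of one another and of $X$. For $1\le i\le K$ put $\varepsilon^i_t=1$ if the fractional part of $\theta_t+i/K$ is less than $(1+X_t)/2$, and $\varepsilon^i_t=-1$ otherwise.

Given $X$ and the earlier $\theta_s$, the mean of $\varepsilon^i_t$ is $X_t$. Given only the earlier $X_s$ and $\theta_s$, its mean is therefore 0. So each $\varepsilon^i$, taken alone, is a sequence of independent fair signs. The error $Y=\frac1K\sum_i\varepsilon^i-X$ has uncorrelated terms of mean zero and absolute value at most $2/K$. Thus $E|AY|_n\le2/K$ by (2), and $E|\Phi(Y)|_n\le8/K+6\delta_n$ by (c). Together with (a), (b) and (3), this gives
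$$E|\Phi(X)-AX|_n\le32\sqrt{\delta_n}+(8K+10)\delta_n+10/K .$$
Letting $n$ and then $K$ tend to infinity, we obtain
$$\sup_XE|\Phi(X)-AX|_n\to0. \tag{4}$$

If $F$ is sober then $E\|\Phi(\varepsilon)\|_n^2\to0$, since $\Phi(2R-1)=F(R)-F(1-R)$. By (2), $\sup_XE|AX|_n\to0$. This proves the last assertion of the lemma.

It remains to show that the rows of $A$ are, on average, close to probability vectors. Fix $K\ge2$, put $p=1/K$, and let $B$ have independent bits of mean $p$. By (4), (a) and (d),
$$E|F(B)-p-A(B-p)|_n\to0 .$$
Since $F(B)\ge0$, all moments $t$ outside a set of density zero satisfy
$$E\Big(p+\sum_s\alpha_{ts}(B_s-p)\Big)^-\le p^{K+2}. \tag{5}$$
Fix such a $t\ge2$ and drop it from the notation. Let $I$ index the $K$ largest of the $|\alpha_s|$, or all of them if there are fewer.

Consider the event that, for every $s\in I$, we have $B_s=1$ exactly when $\alpha_s<0$. Its probability is at least $p^K$. Conditioning on it in (5) and using Jensen's inequality gives
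$$p\sum_I\alpha_s^++(1-p)\sum_I\alpha_s^-\le p+p^2 .$$
Hence $\sum_I|\alpha_s|\le1+p$ and $\sum_I\alpha_s^-\le3p$. It also follows that $|\alpha_s|\le2p$ for $s\notin I$.

Put $\xi=\sum_{s\notin I}\alpha_s(B_s-p)$ and $v^2=E\xi^2$. Averaging over the bits in $I$ in (5) gives $E(p+\xi)^-\le p$. Therefore $E|\xi|=2E\xi^-\le4p$. Also $E\xi^4\le3v^4+4p^2v^2$. Hölder's inequality yields
$$v^6\le(E|\xi|)^2E\xi^4\le16p^2(3v^4+4p^2v^2),$$
whence $v^2\le50p^2$ and $\sum_{s\notin I}\alpha_s^2\le100p$.

The row is thus within Euclidean distance $14\sqrt p$ of the vector which equals $\alpha_s^+/(1+p)$ on $I$ and 0 elsewhere. That vector has sum at most 1. Spreading the missing mass evenly moves it by at most $(t-1)^{-1/2}$.

For each $t\ge2$, let row $t$ of $W$ be the probability vector on $\{1,\dots,t-1\}$ nearest to row $t$ of $A$, and let $d_t\le2$ be their distance. Put $d_1=0$. This choice does not depend on $p$, so $|d|_n\to0$. For any innovation, $E|((A-W)X)_t|\le d_t$. The lemma now follows from (4). QED

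From now on $W$ denotes this rule. The next lemma says that any few of its weights can be subtracted from $F$, on every input, leaving an almost nonnegative remainder.

**Domination Lemma.** *Let $y$ have values in $[0,1]$, and for $t\le n$ let $I_t$ be a set of at most $m$ moments before $t$. Then*
$$\frac1n\sum_{t\le n}\Big(\sum_{s\in I_t}w_{ts}y_s-F_t(y)\Big)^+\le2^m(\beta_n+\delta_n).$$

*Proof.* Let $\varepsilon=2R-1$. Then $y\varepsilon$ is an innovation, and $\Phi(y\varepsilon)\le F(yR)+F(y(1-R))$. By (1) and the Innovation Lemma,
$$E\big|(W(y\varepsilon)-F(y))^+\big|_n\le\beta_n+\delta_n .$$
In the term with index $t$, condition on the event that $\varepsilon_s=1$ for all $s\in I_t$. It has probability at least $2^{-m}$, and Jensen's inequality gives the result. QED

*Proof of the Limit Repetition Theorem.* A method of the stated form is clearly limit-consistent.

For the converse, choose nondecreasing positive integers $m_n\to\infty$ with $2^{m_n}(\beta_n+\delta_n)\to0$. Let $H$ retain the $m_t$ largest weights of row $t$ of $W$ (all of them if there are fewer), and let $\lambda_t$ be their sum. Then $H=\lambda V$ for a repetition rule $V$. The squares of the weights discarded from row $t$ sum to at most $1/m_t$.

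Let $U_t(S)$ be $F_t(S)-(HS)_t$ truncated to the interval $[0,1-\lambda_t]$. The Domination Lemma, applied to $S$ and to $1-S$, shows that
$$\max_S|F(S)-HS-U(S)|_n\to0. \tag{6}$$
Hence there are $\eta_n\to0$ which bound each of
$$|U(S)+U(T)-U(S+T)|_n,\qquad|U(1)-(1-\lambda)|_n,\qquad E\big|U(R)-\tfrac12(1-\lambda)\big|_n$$
for all disjoint $S,T$. For the third quantity, note that $E|F(R)-WR|_n\to0$ because $R-\frac12$ is an innovation, and that for $t\ge2$ the variable $((W-H)R)_t$ has mean $(1-\lambda_t)/2$ and variance at most $1/m_t$.

Choose positive nonincreasing $\kappa_t\to0$ with $\eta_n/\kappa_n\to0$, and define
$$G_t(S)=\frac{U_t(S)+\kappa_t(MS)_t}{1-\lambda_t+\kappa_t}\in[0,1].$$
For $t\le n$ the denominator is at least $\kappa_n$. Since the straight rule is sober and limit-consistent, the three bounds show that $G$ is too. Finally $|(1-\lambda_t)G_t(S)-U_t(S)|\le\kappa_t$, so (6) gives the decomposition.

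Now let $G$ be any sober limit-consistent method. Fix $K\ge4$ and let $B$ have independent bits of mean $1/K$. For each fixed string $S$, the sequence $SB-S/K$ is an innovation. The last assertion of the Innovation Lemma, with (a) and (b), gives
$$e_n=\max_SE\,|K\,G(SB)-G(S)|_n\to0 .$$
Apply Markov's inequality to this error and to the number of 1's in $B$. With positive probability the error is at most $3e_n$ and $B$ has at most $2n/K$ 1's among its first $n$ bits. So $G(S)$ is within $3e_n$ of $K\,G(T)$ for some $T$ with at most $2n/K$ 1's among its first $n$ bits. There are at most $2^{nh(2/K)}$ such initial segments, where $h$ is the binary entropy. Letting $K$ tend to infinity slowly with $n$ shows that $G$ is thin. QED

## IV. *Hierarchies of Samples*

We now show that thinness leaves room for a great deal of learning.

**Learning Theorem.** *Let $\mathcal C$ be a set of sequences with values in $[0,1]$ which has $2^{o(n)}$ initial segments of length $n$. There is a sober limit-consistent method $G$ such that*
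$$\|S-G(S)\|_n^2\le\|S-p\|_n^2+o(1)$$
*uniformly over all strings $S$ and all $p\in\mathcal C$.*

We average a hierarchy of forecasters. Each reads a larger random sample of the record than the one below it, and each is tested against everything that the lower levels could have said about any predicate. Growing families of tests are familiar from regularity lemmas [3, 12], and spreading a nonlinearity over many scales is the idea behind [6]. A single level is a sampled form of defensive forecasting [13].

**Sampling Lemma.** *Let $\mathcal G\subset[0,1]^N$ be finite and let $0<\eta\le1/2$. Let $B$ contain each of the moments $1,\dots,N$ independently with probability $\rho>0$. There are forecasts $f_t(S)\in[0,1]$, depending only on the part of $B$ before $t$ and the bits of $S$ there, such that for every $S$ and $n\le N$,*
$$E\max_{g\in\mathcal G\cup\{f(S)\}}\Big|\sum_{t\le n}g_t\,(S_t-f_t(S))\Big|\le\frac{2\ln(2|\mathcal G|+2)}{\eta\rho}+2\eta N .$$

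*Proof.* Use $Q=2|\mathcal G|+2$ tests: the members of $\mathcal G$, the sequence $f$ under construction, and their negatives. For a test $g$, put $u_{gt}=g_t(S_t-f_t)$, and give $g$ at moment $t$ the weight $\prod_{s\in B,\,s<t}(1+\eta u_{gs})$.

Let $\psi(x)$ be the weighted sum of the values $g_t$ when $f_t=x$. It is an affine function of $x$. Take $f_t=1$ if $\psi(1)\ge0$. Otherwise take $f_t=0$ if $\psi(0)\le0$, and in the remaining case take the zero of $\psi$. Then $\psi(f_t)(S_t-f_t)\le0$, so the total weight never exceeds $Q$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, every test satisfies
$$\sum_{t\le n,\ t\in B}u_{gt}\le\frac{\ln Q}{\eta}+\eta|B| .$$

For fixed $S$, the number $u_{gt}$ is determined by the part of $B$ before $t$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$E\exp\Big(\eta\sum_{t\le n}(\rho-1_B(t))u_{gt}\Big)\le e^{\eta^2\rho N}.$$
Summing over the tests and applying Jensen's inequality,
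$$E\max_g\sum_{t\le n}(\rho-1_B(t))u_{gt}\le\frac{\ln Q}{\eta}+\eta\rho N .$$
Add the two estimates and divide by $\rho$. QED

*Proof of the Learning Theorem.* Add the constants 1 and $1/2$ to $\mathcal C$. Divide time into epochs $\{N,\dots,2N-1\}$, for $N=1,2,4,\dots$, and treat each separately. On the epoch of length $N$ the class has at most $2^k$ restrictions, where $1\le k=o(N)$. Let $J$ be the largest positive integer with $k(64J^2)^J\le N$. Then $J\to\infty$ with $N$. In the finitely many epochs with no such $J$, forecast $1/2$.

Put $m_j=k(64J^2)^j$ and $\eta=1/(4J)$. Take independent samples $B_1,\dots,B_J$ of the epoch, with $\rho_j=m_j/N$. Define $f^j$ by the Sampling Lemma, using $B_j$ and the set $\mathcal G_j$ consisting of the restrictions of $\mathcal C$ and of all $f^i(T)$, where $i<j$ and $T$ is any string.

Once the samples are fixed, $f^i(T)$ takes at most $2^{|B_i|}$ values. Hence
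$$E\log_2(2|\mathcal G_j|+2)\le k+2+\sum_{1\le i<j}(m_i+1)\le4m_{j-1}.$$
Fix an initial part of the epoch, and let $[x,y]$ be $1/N$ times the sum of $x_ty_t$ over that part. Since $\mathcal G_j$ is independent of $B_j$, the lemma gives, for every $S$,
$$E\max_{g\in\mathcal G_j\cup\{f^j(S)\}}\big|[g,\,S-f^j(S)]\big|\le\frac1J. \tag{7}$$
On the epoch, define $G(S)=\frac1J\sum_jEf^j(S)$.

For disjoint $S,T$ put $\Delta^j=f^j(S)+f^j(T)-f^j(S+T)$. If $i<j$, then $\Delta^i$ is a signed sum of three members of $\mathcal G_j$. Also $\Delta^j$ is a signed sum of the three residuals $S-f^j(S)$, $T-f^j(T)$ and $S+T-f^j(S+T)$. So (7) gives $E|[\Delta^i,\Delta^j]|\le9/J$. Since $[\Delta^j,\Delta^j]\le4$, convexity shows that $\Delta=G(S)+G(T)-G(S+T)$ satisfies
$$[\Delta,\Delta]\le13/J .$$

For $p\in\mathcal C$ and $r=S-f^j(S)$ we have $[S-p,S-p]\ge[r,r]+2[r,f^j(S)-p]$. By (7) and convexity,
$$[S-G(S),S-G(S)]\le[S-p,S-p]+4/J .$$

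Thus any initial part of the epoch contributes at most $N\sqrt{13/J}$ to the total violation of additivity, and at most $4N/J$ to the total excess loss. The epochs beginning by moment $n$ have total length below $2n$, so both totals are at most $o(n)$, uniformly.

Taking $S=p=1$ gives $|G(1)-1|_n\to0$, so $G$ is limit-consistent. Taking $p=1/2$ shows that $G$ is sober, because $E\|R-G(R)\|_n^2=\frac14+E\|G(R)-\frac12\|_n^2$. QED

**Corollary.** *If the loss of some method tends to zero uniformly on a class of strings, then so does the loss of some sober limit-consistent method.*

*Proof.* The rounded forecasts of the first method make $o(n)$ mistakes in $n$ moments, and an initial segment is determined by the places of those mistakes. So the class has $2^{o(n)}$ initial segments of length $n$. QED

For example, let $S_t=1$ when the fractional part of $tx+y$ is less than $1/2$. The first $n$ bits are determined by the position of $(x,y)$ in the unit square relative to $O(n^2)$ lines. So one limit-consistent method learns all these strings. But for uniform random $(x,y)$ the bits are fair and pairwise independent, and every repetition rule has expected loss at least $1/4$. The term $G$ in the Limit Repetition Theorem therefore cannot be omitted.

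## V. *Stationary Worlds and the Remote Past*

**Definition.** A *stationary world* is a stationary process $(Z_t)_{t\in\mathbb Z}$ with values in a finite set of elementary predicates. A *predicate* of the world is a binary process $S$ for which $S_t$ is a fixed function of $Z_{t-r},\dots,Z_t$, for some $r$. Let $\mathcal F_t$ be generated by the $Z_s$ with $s\le t$. The *remote past* is $\mathcal T=\bigcap_t\mathcal F_t$. Put
$$P_t=E[S_t\mid\mathcal F_{t-1}],\qquad D_t=E[S_t\mid\mathcal T].$$

A method still sees only $S_1,S_2,\dots$. For random sequences we write $X\approx Y$ if $E|X-Y|_n\to0$.

**Separation Lemma.** *Let $F$ be limit-consistent, with rule $W$ from the Innovation Lemma. For every predicate of every stationary world,*
$$F(S)\approx W(S-D)+F(D).$$
*If $F$ is sober, then $F(S)\approx F(D)$.*

*Proof.* Put $\Psi=\Phi-W$ for the first assertion and $\Psi=\Phi$ for the second. Let $D^j_t=E[S_t\mid\mathcal F_{t-j}]$, so that $D^0=S$. Each $D^j-D^{j+1}$ is an innovation. By the Innovation Lemma and (a), $\Psi(S)\approx\Psi(D^m)$ for every $m$.

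By (a) and (c), and since the rows of $W$ are nonnegative with sum at most 1,
$$\limsup_nE|\Psi(D^m)-\Psi(D)|_n\le5E|D^m_0-D_0| .$$
The right side tends to zero by the reverse martingale convergence theorem. Hence $\Psi(S)\approx\Psi(D)$. QED

**Remote Past Theorem.** *Fix a stationary world. For every sober limit-consistent $G$ and every predicate $S$,*
$$\liminf_nE\|S-G(S)\|_n^2\ge E(S_0-D_0)^2 .$$
*There is a sober limit-consistent $G$, depending on the world, such that $G(S)\approx D$ for all its predicates.*

*Proof.* We have $G(S)\approx G(D)$, and $G(D)$ is $\mathcal T$-measurable. By orthogonality,
$$E\|S-G(S)\|_n^2=E(S_0-D_0)^2+E\|D-G(S)\|_n^2+o(1). \tag{8}$$
This proves the lower bound.

For the second assertion we use the theorem that, in a finite-valued stationary process, every finite partition measurable with respect to the remote past has entropy rate zero [11]. Thus $D$, rounded to multiples of $1/q$, has entropy rate zero. Apply Markov's inequality to the negative logarithm of the probability of its block of length $N$. For large $N$, that block lies with probability at least $1-1/q$ in a set of size at most $2^{N/q}$.

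There are countably many predicates. Let $q$ and the number of predicates considered grow slowly with $N$. We obtain nonempty sets $\mathcal C_N\subset[0,1]^N$ of size $2^{o(N)}$ such that $E\min_{p\in\mathcal C_N}|D-p|_N\to0$ for every predicate.

Let $\mathcal C$ consist of all concatenations of one member from each of $\mathcal C_1,\mathcal C_2,\mathcal C_4,\dots$. It has $2^{o(n)}$ initial segments, and by stationarity $E\min_{p\in\mathcal C}|D-p|_n\to0$. The Learning Theorem supplies a sober limit-consistent $G$ whose expected loss is at most $E(S_0-D_0)^2+o(1)$. By (8), $G(S)\approx D$. QED

Call a stationary world *unpredictable* if on each predicate every sober limit-consistent method has expected loss at least $\operatorname{Var}S_0-o(1)$. This is the loss of the best constant forecast.

**Randomness Theorem.** *A stationary world is unpredictable if and only if its remote past is trivial. On the predicates of such a world, every limit-consistent $F$ satisfies $F(S)\approx WS$, and every sober one satisfies $F(S)\approx MS$.*

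*Proof.* If $\mathcal T$ is trivial then $D$ is the constant $ES_0$, and the world is unpredictable by the Remote Past Theorem. The Separation Lemma and (d) give $F(S)\approx WS$, and in the sober case $F(S)\approx ES_0$. The straight rule is itself sober and limit-consistent, so $MS\approx ES_0$ too.

If $D$ is constant for every predicate, then $\mathcal T$ is independent of every cylinder event, and hence of itself. So a nontrivial $\mathcal T$ gives a predicate with $E(S_0-D_0)^2<\operatorname{Var}S_0$. The Remote Past Theorem attains this smaller loss. QED

The straight rule has here been obtained with no assumption that the order of the observations is irrelevant.

An unpredictable world may be very easy for an unconstrained method. Concatenate independent words, each of which is, with equal probability, either one fair bit or the table of values of a uniform random affine function on $\mathbb F_2^r$. The stationary version is a function of a finite irreducible aperiodic Markov chain, so its remote past is trivial. Its bits are fair and pairwise independent. Hence every limit-consistent method, sober or not, has expected loss at least $1/4-o(1)$. Yet the entropy rate is at most $(r+4)/(2^r+1)$ bits, and this also bounds the optimal loss $EP_0(1-P_0)$.

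## VI. *The Existence of Optimal Methods*

For any method $F$ and any predicate of a stationary world,
$$E\|S-F(S)\|_n^2=E(S_0-P_0)^2+E\|P-F(S)\|_n^2 .$$
Accordingly we call $F$ *optimal* for $S$ if $F(S)\approx P$. Taking the world to be $S$ itself, this says that $F$ does as well in the limit as any method whatever.

**Optimality Theorem.** *A predicate $S$ of a stationary world has an optimal limit-consistent method if and only if there are constants $a_j\ge0$, with $a=\sum_{j\ge1}a_j\le1$, such that almost surely*
$$P_0=\sum_{j\ge1}a_jS_{-j}+(1-a)D_0. \tag{9}$$
*If $a=0$ the method can be taken sober. If $a>0$ it can be taken to be a repetition rule.*

*Proof.* Put $X=S-D$. For any square-integrable $\xi$,
$$E[\xi X_{-j}]=E\big[(E[\xi\mid\mathcal F_{-j}]-E[\xi\mid\mathcal T])X_{-j}\big]\to0 .$$
Thus $X_{-j}\to0$ weakly in $L^2$.

Suppose that (9) holds. If $a=0$, use the Remote Past Theorem. If $a>0$, conditioning on $\mathcal T$ gives $aD_0=\sum a_jD_{-j}$. Multiplying by $D_0$ and taking expectations yields $\sum a_jE(D_0-D_{-j})^2=0$. Choose $l$ with $a_l>0$. Then $D$ has period $l$.

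At each moment $t>l$, give weight $a_j$ to the moment $t-j$ for $j<t$, and spread the remaining weight evenly over the positive moments among $t-l,t-2l,\dots$. Use the straight rule for $t\le l$. The average of $D$ over the moments $t-l,t-2l,\dots$ is $D_t$. The average of $X$ over them tends to zero in $L^2$, since $EX_0X_{-j}\to0$. By (9), this repetition rule is optimal.

Conversely, let $F$ be optimal and limit-consistent. By the Separation Lemma,
$$P-D\approx WX+(F(D)-D).$$
Conditioning on $\mathcal T$ gives $F(D)\approx D$, and therefore $WX\approx P-D$.

Let $\bar w_{nj}=\frac1n\sum_{j<t\le n}w_{t,t-j}$. Pass to a subsequence of $n$ along which $\bar w_{nj}$ converges for every $j$, and call the limits $a_j$. They are nonnegative with sum at most 1. Since $X_{-j}\to0$ weakly,
$$\sum_j\bar w_{nj}X_{-j}\to\sum_ja_jX_{-j}\quad\text{weakly in }L^2. \tag{10}$$
By stationarity and the triangle inequality, the $L^1$ distance of the left side from $P_0-D_0$ is at most $E|WX-(P-D)|_n$, which tends to zero. Hence
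$$P_0-D_0=\sum_ja_j(S_{-j}-D_{-j}).$$
To obtain (9), it remains to prove that $D_{-j}=D_0$ whenever $a_j>0$.

Fix $c\in[0,1]$ and put $Y=(D-c)^+$. We claim that $F(Y)\approx Y$. We have $D=Y+\min(D,c)$ and $\min(D,c)\le c$. Two applications of (1) give
$$\big|(F(D)-F(c)-F(Y))^+\big|_n\le2\delta_n .$$
Since $F(D)\approx D$, $F(c)\approx c$ and $F(Y)\ge0$, it follows that
$$E|(Y-F(Y))^+|_n\to0. \tag{11}$$
The average of $K$ independent copies of $Y$ is, at each moment, within $K^{-1/2}$ of $EY_0$ in $L^1$. The four parts of the Extension Lemma therefore give
$$\limsup_n\big|\,E|F(Y)|_n-EY_0\,\big|\le4K^{-1/2}$$
for every $K$. So $F(Y)$ and $Y$ have the same limiting mean. Together with (11), this proves the claim.

Now apply the Domination Lemma to each realization of $Y$, with $I_t=\{t-j\}$ for $t>j$. By the claim,
$$\frac1n\sum_{j<t\le n}E\,(w_{t,t-j}Y_{t-j}-Y_t)^+\to0 .$$
Keeping only the event $Y_t=0$ gives $a_jE[Y_{-j};\,Y_0=0]=0$. If $a_j>0$, the event $D_0\le c<D_{-j}$ thus has probability zero for every rational $c$ in $[0,1]$. So $D_{-j}\le D_0$ almost surely. The two variables have the same mean, so they are equal. QED

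For example, a symmetric two-state Markov chain which changes state with probability $q\in(0,1)$ has $D=1/2$ and $P_0-\frac12=(1-2q)(S_{-1}-\frac12)$. Its spectral density is positive, so the coefficients of such a representation are unique. It has an optimal limit-consistent method exactly when $q\le1/2$.

A binary stationary process of entropy zero has $P=D=S$, so it satisfies (9) with $a=0$. Without the consistency requirement, one method learns all ergodic processes of this kind (see [10] for universal schemes). With it, a choice cannot be avoided.

**Theorem.** *For every limit-consistent $F$ there is an ergodic stationary binary process $S$ of entropy zero with $\limsup_nE\|S-F(S)\|_n^2\ge1/5$.*

*Proof.* Give the stationary binary measures $\mu$ the weak topology. We use two standard facts (see [2]). The ergodic measures of entropy zero form a residual set. The Markov chains of finite order with positive transition probabilities, whose remote past is trivial, form a dense set.

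Choose a subsequence and limits $a_j$ for the weights $\bar w_{nj}$ as above. They depend only on $F$. Let $X=S-E_\mu S_0$. The function
$$L(\mu)=E_\mu\Big(X_0-\sum_ja_jX_{-j}\Big)^2$$
is continuous, and is at least $1/4$ for the fair coin. So $O=\{\mu:L(\mu)>1/5\}$ is open and nonempty.

If $\mu$ has trivial remote past, the Randomness Theorem, stationarity and convexity give
$$E_\mu\|S-F(S)\|_n^2\ge E_\mu\Big(X_0-\sum_j\bar w_{nj}X_{-j}\Big)^2-o(1).$$
The weak convergence (10) holds for this $\mu$ as well, so the lower limit of the right side along the subsequence is at least $L(\mu)$.

Hence, for each $m$, the measures in $O$ whose expected loss exceeds $1/5$ for some $n\ge m$ form a dense open subset of $O$. By Baire's theorem, some ergodic measure of entropy zero belongs to all these subsets. QED

## VII. *Conclusions*

Exact consistency allows a method only to repeat its observations. In a stationary world, consistency in the limit adds one further resource, the information in the remote past, and a suitable sober method recovers all of it. What is predictable only from the recent past can still be used in no way except by copying.

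Consistency is therefore no handicap on a class of strings which can be learned uniformly, while on some worlds of arbitrarily small positive entropy it leaves a method no better than a constant guess. The Optimality Theorem locates the boundary among stationary worlds, and the last theorem shows that the choice of method cannot be made once and for all.

Some matters remain open. We have found the least possible loss of sober limit-consistent methods on every stationary world, but not that of arbitrary limit-consistent methods when (9) fails. Our definition requires consistency uniformly over the worlds of each length, and we have not treated the weaker requirement that it hold on each infinite world separately. Finally, the hierarchy of Section IV uses very large sets of tests, and we do not know when it can be replaced by an efficient method.
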